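# Universality of Delsarte programs with applications to LP over the totally real algebraic numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the linear programs (LPs) which Delsarte attached to association schemes are universal. Take any standard-form LP with a nonempty bounded feasible region and totally real algebraic coefficients. Its optimal solutions are, up to one integer factor and four extra coordinates, those of a Delsarte program of a symmetric scheme. For a rational polytope of the form $\{y\ge0: By\le e\}$, the scheme can be chosen so that a multiple of the polytope is a coordinate projection of the convex hull of the inner distributions of actual codes. The proofs rest on a realization theorem. Any algebra of rational matrices closed under transposition can be represented so that a prescribed orthogonal basis, made up of the identity and of symmetric and skew matrices, becomes after rescaling a family of $\{0,\pm1\}$ matrices with disjoint supports. Finally, we show that the value of every bounded, strictly feasible rational semidefinite program is, up to a rational affine map, the Lovász number of a regular graph. The schemes we construct are very large, and no polynomial-time reduction is claimed.

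*Key words:* Linear programming, Delsarte bound, association schemes, universality, algebraic numbers, Lovász number.

## 1. Introduction

In 1973 Delsarte [6] showed that the size of a code can be bounded by a linear program whose data are the eigenvalues of an association scheme. Such a scheme is a partition of the all-ones matrix into 0-1 matrices that span an algebra. The first example is the set of powers of a cyclic shift, whose span is the algebra of circulant matrices.

LPs built from circulants are special. All circulants of order $p$ are diagonalized by one matrix with entries in the ring $W_p=\mathbb Z[e^{2\pi\mathrm i/p}]$. Adler and Beling [1] used this fact to solve such LPs in strongly polynomial time, and later extended the underlying algorithm to arbitrary number fields [2]. They asked in [1] which other simultaneously diagonalizable families lead to LPs that are special in a similar way, and pointed to group representations as a source.

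The number of arithmetic operations is no longer the issue, since a strongly polynomial algorithm for all real LPs was given by OpenAI in 2026 (see [15], which improves its running time). The structural question remains. Association schemes are the combinatorial abstraction of group-invariant matrices, so we put the question in two parts:

(A) Which LPs are Delsarte programs?

(B) Which polytopes arise from the codes themselves, of which Delsarte's program is a relaxation?

Work on Delsarte programs has concentrated on particular schemes. For the Hamming scheme, for example, the uniqueness of the optimum is studied in [14] and the growth of the optimal value in [20]. Schrijver [21] identified the program with a variant of the Lovász number [16], and [3] surveys the extension to noncommutative algebras.

On the algebraic side, Bannai and Ito [4] recorded the question of whether the eigenvalues of a commutative scheme always lie in some $W_p$; see also [9, 17]. Our results are incompatible with a positive answer. The field of definition is a small part of an LP, however, and (A) and (B) are already substantial for rational data. The closest model for our answers is the theorem of De Loera and Onn [5] that every bounded rational LP is a three-way transportation problem. We know of no earlier result of this kind for Delsarte programs.

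In this paper we answer (A), up to scaling and one auxiliary variable. A Delsarte program of a symmetric scheme has the form
$$\max\{e^{\mathrm T}y: By\le e,\ y\ge0\},$$
where $e$ is the all-ones vector, the feasible region is bounded, and the rows of $B$ are totally real and closed under algebraic conjugation. We prove that every LP of this form occurs. For rational $B$ we also obtain an answer to (B): the scheme can be chosen so that every vertex, after the same scaling, is supplied by a code.

The key to the construction is an operation on matrix representations. By gluing copies of a representation and changing the basis with Hadamard matrices, we replace two chosen entries by their sum and their difference, and only rescale the others. The parallelogram law shows that this operation, together with a scaling operation, has no invariant other than a second moment. We can therefore steer the entries to any prescribed orthogonal basis.

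Several ingredients are borrowed. Replacing the points of a design by blocks that carry a Hadamard matrix or an affine design goes back to Goethals and Seidel [8] and Wallis [22]; see also [7]. Signed adjacency algebras are Higman's weights [10]. The covering used in Proposition 3.3 is the usual mod 2 homology cover, and related acyclicity properties are studied in [18].

In Section 2 we define Delsarte programs and state the main theorems. In Section 3 we prove the realization theorem for matrix algebras. In Section 4 we turn the resulting matrices into an association scheme and prove the main theorems. In Section 5 we apply them to standard-form LPs and to the Lovász number. Section 6 contains some remarks.

## 2. Linear programming with association schemes

We write $J$ for an all-ones matrix, and $M\succeq0$ if $M$ is symmetric and positive semidefinite.

**Definition.** An *association scheme* is a set of nonzero 0-1 matrices $A_0=I,A_1,\dots,A_t$ that sum to $J$, such that the set is closed under transposition and its span is closed under multiplication. The matrices $A_1,\dots,A_t$ are its *classes*. Each $A_i$ has a constant row sum $k_i$. The scheme is *symmetric* if every $A_i$ is symmetric, in which case the $A_i$ commute.

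**Definition.** Let $\Omega$ be a set of symmetric classes. The *Delsarte program* of $\Omega$ is
$$
\mathrm D(\Omega)\qquad \max\ 1+\sum_{i\in\Omega}x_i\quad\text{s.t.}\quad I+\sum_{i\in\Omega}\frac{x_i}{k_i}A_i\succeq0,\qquad x\ge0 .
$$
An *$\Omega$-code* is a nonempty set $C$ of points in which every two distinct points are related by a class in $\Omega$. Its *inner distribution* is given by $x_i=\chi^{\mathrm T}A_i\chi/|C|$, where $\chi$ is the indicator vector of $C$.

For a symmetric scheme, diagonalizing the $A_i$ turns $\mathrm D(\Omega)$ into Delsarte's LP. For any scheme the feasible region is bounded, because the $2\times2$ principal minors give $x_i\le k_i$.

The Lovász number $\vartheta(\Gamma)$ of a graph is the maximum entry sum of a matrix $Z\succeq0$ of trace 1 that vanishes on the edges of $\Gamma$. The next result is well known [3, 6, 21].

**Proposition 2.1.** (i) *The inner distribution of an $\Omega$-code $C$ is feasible for $\mathrm D(\Omega)$, with value $|C|$.*

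(ii) *If the constraint $x\ge0$ is dropped, the optimal value is $\vartheta(\Gamma)$, where $\Gamma$ is the regular graph formed by the classes outside $\Omega$.*

**Proof.** The orthogonal projection $Z'$ of a matrix $Z$ onto the span of the $A_i$ is obtained by averaging the entries over each $A_i$. If $Z\succeq0$, then $Z'\succeq0$. Indeed, each spectral projection $E$ of $Z'$ lies in the span, so $\operatorname{tr}(Z'E)=\operatorname{tr}(ZE)\ge0$. Apply this to $\chi\chi^{\mathrm T}$ for (i), and to the matrices in the definition of $\vartheta$ for (ii). □

We shall twice need to pass between rational quadratic forms and rational matrices.

**Proposition 2.2.** *Let $G$ be a symmetric rational matrix. If $G$ is positive definite, then $R^{\mathrm T}(G\otimes I_4)R=I$ for some square rational $R$. If $G\succeq0$, then $G=XX^{\mathrm T}$ for some rational $X$.*

**Proof.** Diagonalize $G$ by a rational congruence. Every nonnegative rational $g$ is a sum of four rational squares, and multiplication by the corresponding quaternion is a $4\times4$ matrix $Z$ with $Z^{\mathrm T}Z=gI$. Both statements follow. □

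An algebraic number is *totally real* if all its conjugates are real. We call a matrix $B$ of such numbers *stable* if applying any automorphism of $\overline{\mathbb Q}$ to a row of $B$ gives a row of $B$. The joint eigenvalues of commuting symmetric rational matrices form the rows of a stable matrix. The converse is essentially due to Krakowski [13].

**Proposition 2.3.** *If $B$ is stable and has $m$ columns, there are commuting symmetric rational matrices $M_1,\dots,M_m$ such that $By\le e$ if and only if $I+\sum y_iM_i\succeq0$.*

**Proof.** Let $K$ be the field generated by a row $(\beta_1,\dots,\beta_m)$. The trace form of $K$ is positive definite, and multiplication by each $\beta_i$ is self-adjoint for it. By Proposition 2.2, $K^4$ has an orthonormal basis over $\mathbb Q$. In this basis the $-\beta_i$ act by commuting symmetric matrices, whose joint eigenvalues are the conjugates of the negated row. Take the direct sum over all rows. □

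We can now state the main results.

**Theorem 2.1.** *Let $M_1,\dots,M_m$ be symmetric rational matrices such that*
$$P=\Big\{y\ge0: I+\sum y_iM_i\succeq0\Big\}$$
*is bounded. Then there are an association scheme, a set $\Omega=\{*,1,\dots,m\}$ of symmetric classes, and positive integers $h$ and $s$ such that the feasible region $F$ of $\mathrm D(\Omega)$ satisfies*
$$\{h-1\}\times sP\ \subseteq\ F\ \subseteq\ [0,h-1]\times sP .$$
*Hence the optimal solutions of $\mathrm D(\Omega)$ are exactly the points $(h-1,sy)$ where $y$ maximizes $e^{\mathrm T}y$ over $P$.*

*If the $M_i$ commute, the scheme can be taken symmetric. In particular, this applies to every bounded $P=\{y\ge0:By\le e\}$ with $B$ stable.*

**Theorem 2.2.** *In Theorem 2.1, let a finite set $\mathcal Y$ of rational points of $P$ also be given. The scheme can then be chosen with a further symmetric class $\infty$ such that:*

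(i) *every $(\Omega\cup\{\infty\})$-code has $(x_1,\dots,x_m)\in sP$;*

(ii) *for each $y\in\mathcal Y$, some $(\Omega\cup\{\infty\})$-code has $(x_1,\dots,x_m)=sy$.*

*In particular, if $P=\{y\ge0:By\le e\}$ is bounded and $B$ is rational, there is a symmetric scheme in which the convex hull of these vectors, over all such codes, is exactly $sP$.*

Both theorems are proved at the end of Section 4.

## 3. Matrix algebras with prescribed entries

Throughout this section, $\mathcal A\ne\mathbb QI$ is an algebra of $r\times r$ rational matrices that contains $I$ and is closed under transposition. We put
$$\tau(a)=\operatorname{tr}(a)/r,\qquad \langle a,a'\rangle=\tau(a^{\mathrm T}a'),\qquad U=\{a\in\mathcal A:\tau(a)=0\}.$$
We fix an orthogonal basis $b_1,\dots,b_d$ of $U$ in which each element is symmetric or skew, and $b_1,\dots,b_m$ are symmetric. We also fix a finite, possibly empty, set $\mathcal Y$ of nonnegative rational $m$-vectors $y$ for which
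$$\omega_y=I+\sum_{i\le m}y_ib_i\succeq0 .$$

**Definition.** A *representation* on a finite set $V$ is a unital homomorphism $\rho:\mathcal A\to\mathbb Q^{V\times V}$ with $\rho(a^{\mathrm T})=\rho(a)^{\mathrm T}$. Its *labels* are the elements $\rho_{vw}\in\mathcal A$ defined by $\rho(a)_{vw}=\langle\rho_{vw},a\rangle$. We call $\rho$ a *model* if $\rho_{vv}=I$ for all $v$.

Note that $\rho_{wv}=\rho_{vw}^{\mathrm T}$, and that $\rho_{vw}\in U$ for $v\neq w$. A direct sum of models is a model. An *edge* is an unordered pair of distinct points whose label is nonzero.

**Definition.** A nonempty set $C\subseteq V$ *carries* $y$ if each label $\rho_{vw}$ with $v\ne w$ in $C$ is a nonnegative multiple of one of $b_1,\dots,b_m$, and
$$\frac1{|C|}\sum_{v,w\in C}\rho_{vw}=\omega_y .$$
A *marked model* is a model together with disjoint sets $C_y$, $y\in\mathcal Y$, such that $C_y$ carries $y$.

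The marked sets are needed only for Theorem 2.2. Our goal in this section is the following realization theorem.

**Theorem 3.1.** *There are a marked model $\rho$ and a rational $\lambda>0$ such that every label $\rho_{vw}$ with $v\ne w$ is either $0$ or $\pm b_i/\lambda$ for some $i$.*

We use two groups of standard facts. A *Hadamard order* is the order $h$ of a $\pm1$ matrix $H$ with $HH^{\mathrm T}=hI$. The number 2 is a Hadamard order, and Hadamard orders are closed under products. By Paley [19], they include $q+1$ for prime powers $q\equiv3 \pmod 4$ and $2(q+1)$ for prime powers $q\equiv1\pmod 4$. Dirichlet's theorem then shows that every positive integer divides a Hadamard order.

Next, consider the $q+1$ directions of the plane $\mathbb F_q^2$. Let $L_\ell$ be the 0-1 matrix of the equivalence relation whose classes are the lines of direction $\ell$. Then
$$L_\ell^2=qL_\ell,\qquad L_\ell L_{\ell'}=J\quad(\ell\ne\ell'),\qquad \sum_\ell L_\ell=qI+J .$$
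To a set of $g$ directions we attach the graph $G=\sum(L_\ell-I)$. The graphs attached to the parts of a partition of the directions span, together with $I$, an algebra. The graph $G$ has eigenvalue $g(q-1)$ on the constants. The orthogonal complement of the constants is a sum of common eigenspaces, one for each direction $\ell$. On the eigenspace of $\ell$, the eigenvalue of $G$ is $q-g$ if $\ell$ is in the set, and $-g$ otherwise.

We begin by constructing some marked model.

**Proposition 3.1.** *There are a marked model and a positive integer $\lambda_0$ such that every edge inside a marked set has label $b_i/\lambda_0$ for some $i$.*

**Proof.** We first show how to correct the diagonal. Let $\rho$ be a representation on $V$ whose diagonal labels have mean $I$, and suppose $\rho_{vv}=I$ for all $v$ in a set $C\ne V$. Identify $V\setminus C$ with $\mathbb Z_n$, and choose a Hadamard order $h$ that is a square and a multiple of $n$. Take $h$ copies of $\rho$. For $j\in\mathbb Z_n$, form a cell that contains the point $j+\alpha$ of copy $\alpha$, for $\alpha=1,\dots,h$. The block of a cell is diagonal, and its diagonal labels have mean $I$. Conjugating by $H/\sqrt h$ on each cell therefore gives a model, in which the copies of $C$ keep their labels. For $C=\emptyset$ and $\rho(a)=a$, this proves the proposition when $\mathcal Y$ is empty.

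Now let $y\in\mathcal Y$. Choose a large integer $g$ such that all $gy_i$ are integers, and then a large prime $q$. The same $g$ and $q$ are used for all $y$. Let $G_1,\dots,G_m$ be attached to disjoint sets of $gy_1,\dots,gy_m$ directions of $C=\mathbb F_q^2$, and put
$$\lambda_0=g(q-1),\qquad Z=I\otimes I+\frac1{\lambda_0}\sum_{i\le m} G_i\otimes b_i .$$
On the constants $Z$ acts as $\omega_y$. On the other common eigenspaces of the $G_i$ it acts as $I+O(1/g+1/q)$. Hence $Z\succeq0$.

By Proposition 2.2, the $r\times r$ blocks of $Z$ can be written as $Z_{vw}=X_vX_w^{\mathrm T}$ with rational $r\times N$ matrices $X_v$. We may assume $4\mid N$. Let $\mathcal A$ act by left multiplication on $\mathbb Q^{r\times N}$, with inner product $\operatorname{tr}(X^{\mathrm T}X')/r$. The inner product of $X_v$ and $aX_w$ is $\langle Z_{vw},a\rangle$. In particular, the $X_v$ are orthonormal.

The space has an orthonormal basis by Proposition 2.2, so by Witt's theorem the $X_v$ extend to one. In that basis we have a representation whose labels on $C$ are the $Z_{vw}$ and whose diagonal labels have mean $I$. The set $C$ carries $y$. Correct the diagonal as above, and take the direct sum over $y\in\mathcal Y$. □

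To keep track of the labels, we record only how often each one occurs.

**Definition.** For nonzero $u\in U$, let $[u]$ denote the set $\{\pm u,\pm u^{\mathrm T}\}$, regarded as a formal symbol, and put $[0]=0$. A *profile* is a finite nonnegative rational combination of these symbols. Profiles are compared coefficientwise. The profile of a model is
$$\mu_\rho=\frac1{|V|}\sum_{v\ne w}[\rho_{vw}].$$
The *moment* $Q(\mu)$ is the quadratic form on $U$ defined by linearity from
$$Q([u])(a)=\tfrac12\big(\langle u,a\rangle^2+\langle u^{\mathrm T},a\rangle^2\big).$$
For rational $\lambda>0$ we define the linear map $\sigma_\lambda$ by $\sigma_\lambda[u]=\lambda^2[u/\lambda]$.

The map $\sigma_\lambda$ preserves moments. Every model has moment $\langle a,a\rangle$, because the diagonal entries of $\rho(a)\rho(a)^{\mathrm T}$ equal $\tau(aa^{\mathrm T})$ and those of $\rho(a)$ vanish for $a\in U$.

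We consider two kinds of moves, both of which preserve moments:

(M1) $[u]+[u']\to\frac12[u+u']+\frac12[u-u']$, for nonzero $u,u'\in U$;

(M2) $[u]\to\sigma_k[u]$ or $[u]\to\sigma_{1/k}[u]$, where $k$ is a Hadamard order.

A *step* replaces $\mu_0+t\alpha$ by $\mu_0+t\beta$, where $\mu_0$ is a profile, $t>0$ is rational, and $\alpha\to\beta$ is a move. We write $\mu\approx\mu'$ if a finite sequence of steps leads from $\mu$ to $\mu'$.

Steps can be undone. This is clear for (M2). Applying (M1) to the result of (M1) gives $\frac14[2u]+\frac14[2u']$, and (M2) then gives back $[u]+[u']$. (When $u'=\pm u$, the second application of (M1) is omitted.) Thus $\approx$ is an equivalence relation, compatible with sums and with positive rational multiples.

**Proposition 3.2.** *If two profiles $\mu$ and $\nu$ have the same moment, and this moment is positive definite, then $\mu\approx\nu$.*

**Proof.** Divide the rational vector space spanned by the symbols by the relations
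$$2[u]+2[u']=[u+u']+[u-u'].$$
In the quotient, $u\mapsto[u]$ satisfies the parallelogram law. By the argument of Jordan and von Neumann [11], $\frac14([u+u']-[u-u'])$ is then symmetric and biadditive, hence $\mathbb Q$-bilinear. So there is a linear map $\Phi$ from the quadratic forms on $U$ to the quotient with $\Phi(\langle u,\cdot\rangle^2)=[u]$. Since $[u]=[u^{\mathrm T}]$, the image of any profile $\mu$ in the quotient is $\Phi(Q(\mu))$.

It follows that $\mu-\nu=\sum t_j(\alpha_j-\beta_j)$, where $t_j>0$ and $\alpha_j\approx\beta_j$. With $\eta=\sum t_j\beta_j$ we obtain $\mu+\eta\approx\nu+\eta$. Converting one $n$th of $\mu$ at a time gives
$$\mu+\eta/n\approx\nu+\eta/n\qquad\text{for every integer } n\ge1. \tag{1}$$

Let $\Lambda$ consist of $0$ and all $u$ such that $[u]$ occurs in some profile equivalent to $\mu$. The mean of finitely many profiles equivalent to $\mu$ is again equivalent to $\mu$. So, by (M1), $\Lambda$ is closed under sums and differences. By (M2) it is closed under division by Hadamard orders, and is therefore a subspace. It spans $U$ because $Q(\mu)$ is positive definite. Hence $\Lambda=U$.

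Taking a mean once more, we find $\mu\approx\mu_1+\eta/n$ for some profile $\mu_1$ and some $n$. By (1),
$$2\mu\approx\mu+\mu_1+\eta/n\approx\nu+\mu_1+\eta/n\approx\nu+\mu .$$
In the same way $2\nu\approx\mu+\nu$, and so $\mu\approx\nu$. □

We next show that the moves can be carried out on models. For (M1) we need partitions that intersect in a prescribed way.

**Proposition 3.3.** *Let $V$ and $\Xi_0$ be finite sets. For each two-element subset $\{v,w\}$ of $V$, let $L_{vw}$ be a matching on $\Xi_0$. Then there are a finite set $\Xi$, a map $\phi$ from $\Xi$ onto $\Xi_0$ with fibers of equal size, a Hadamard order $h$, and partitions $\Pi_v$ $(v\in V)$ of $\Xi$ into cells of size $h$, with the following property.*

*For $v\ne w$ and $\xi\in\Xi$, the cells of $\Pi_v$ and $\Pi_w$ that contain $\xi$ intersect in $\{\xi\}$ if $\phi(\xi)$ is unmatched in $L_{vw}$. Otherwise they intersect in a pair $\{\xi,\xi'\}$, where $\phi(\xi')$ is the partner of $\phi(\xi)$.*

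**Proof.** Let $E$ be the disjoint union of the matchings, and let $\Xi_1=\Xi_0\times\mathbb F_2^E$. For each $\epsilon=\{\pi,\pi'\}\in L_{vw}$ and each $f\in\mathbb F_2^E$, join $(\pi,f)$ to $(\pi',f+1_\epsilon)$ by a link of color $\{v,w\}$. A *$v$-component* is a connected component of the graph formed by the links whose color contains $v$.

Suppose that distinct elements $(\pi,f)$ and $(\pi',f')$ lie in one $v$-component and in one $w$-component. Then $f+f'$ is the mod 2 edge set of a walk from $\pi$ to $\pi'$ whose colors contain $v$, and also of one whose colors contain $w$. Its support therefore lies in the matching $L_{vw}$ and has at most two vertices of odd degree. The support cannot be empty, since then $\pi=\pi'$ and $f=f'$. So it is the single pair $\{\pi,\pi'\}$, and the two elements are joined by a link of color $\{v,w\}$.

It remains to equalize the sizes. Let $h$ be a Hadamard order divisible by the size of every component, and put $\Xi=\Xi_1\times\{1,\dots,h\}^V$. For each $v$-component $D$, split $\{1,\dots,h\}$ into blocks of size $h/|D|$. A cell of $\Pi_v$ consists of the elements whose first coordinate lies in $D$, whose coordinate $v$ lies in one given block, and whose other coordinates have given values. Two elements that share cells in both $\Pi_v$ and $\Pi_w$ agree in all coordinates of $\{1,\dots,h\}^V$. The required property now follows from the preceding paragraph, with $\phi$ the projection onto $\Xi_0$. □

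**Definition.** Fix a profile $\kappa$. A profile $\mu$ is *$\kappa$-realizable* if, for some rational $\lambda>0$, there is a marked model with profile $\sigma_\lambda(\kappa+\mu)$ in which the edges inside the marked sets contribute at most $\sigma_\lambda\kappa$.

**Proposition 3.4.** *If $\mu$ is $\kappa$-realizable and $\mu\approx\mu'$, then $\mu'$ is $\kappa$-realizable.*

**Proof.** It suffices to treat one step, from $\mu=\mu_0+t\alpha$ to $\mu'=\mu_0+t\beta$. Since $\sigma_\lambda$ takes steps to steps, we may assume $\lambda=1$. Let $\rho$ be the given model. After adding unmarked copies of $\rho$, we may assume that $t|V|/2$ is an integer.

An edge with label $u$ contributes $(2/|V|)[u]$. The edges that are not inside a marked set contribute at least $\mu$. From among them we can therefore *choose* edges that contribute exactly $t\alpha$.

*Case* (M2). Let $H$ be a Hadamard matrix of order $k$ whose first column is all ones. For an edge $\epsilon$, let $V/\epsilon$ be $V$ with the two ends of $\epsilon$ identified. Let $W_v^\epsilon$ be a Kronecker product of $k\times k$ matrices indexed by $V/\epsilon$, with $H/\sqrt k$ in the position of $v$ and $I$ elsewhere. For $v\ne w$, the matrix $W_v^\epsilon(W_w^\epsilon)^{\mathrm T}$ is $I$ if $\{v,w\}=\epsilon$. Otherwise each of its rows has $k^2$ nonzero entries, all equal to $\pm1/k$.

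For a set $F$ of edges, put $W_v=\bigotimes_{\epsilon\in F}W_v^\epsilon$, and let $\rho'(a)$ have blocks $\rho(a)_{vw}W_vW_w^{\mathrm T}$. This is an orthogonal conjugate of $\rho(a)\otimes I$, and $\rho'$ is a model. The contribution of an edge is transformed by $\sigma_k^{|F|-1}$ if the edge lies in $F$, and by $\sigma_k^{|F|}$ otherwise. Take $F$ to be the chosen edges for the move $\sigma_{1/k}$, and all the other edges for the move $\sigma_k$. In either case $\mu_{\rho'}$ is the image of $\kappa+\mu'$ under a power of $\sigma_k$.

The new marked set $C'_y$ contains, for each $v\in C_y$, the support of the first column of $W_v$. These columns are positive and constant on their supports, which have equal sizes. The entries of $W_vW_w^{\mathrm T}$ between the supports are nonnegative. Moreover, the conjugation takes the unit indicator vector of $C_y$, tensored with the first coordinate vector, to the unit indicator vector of $C'_y$. Hence $C'_y$ carries $y$. Its edges come from edges inside $C_y$, which were not chosen, so the bound on their contribution persists.

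*Case* (M1). Group the chosen edges into $t|V|/2$ couples, and orient them so that the labels in each couple are $\pm u$ and $\pm u'$. Let $\iota$ be the involution on ordered pairs that exchanges the two oriented edges of each couple, exchanges their reversals, and fixes all other pairs.

Let $\Xi_0$ be the set of permutations of $V$. For $v\ne w$, every ordered pair of distinct points equals $(\pi v,\pi w)$ for the same number of permutations $\pi$. So there is a matching $L_{vw}$ on $\Xi_0$ that leaves $\pi$ unmatched if $\iota$ fixes $(\pi v,\pi w)$, and otherwise matches it to some $\pi'$ with $(\pi'v,\pi'w)=\iota(\pi v,\pi w)$. Apply Proposition 3.3.

For $\xi\in\Xi$ with $\phi(\xi)=\pi$, let $\rho^\xi$ be the copy of $\rho$ with labels $\rho^\xi_{vw}=\rho_{\pi v,\pi w}$. The direct sum of these copies is a model on $V\times\Xi$ with profile $\kappa+\mu$. For each $v$ and each $D\in\Pi_v$, take a Hadamard matrix $H^D$ with columns indexed by $D$, and conjugate by $H^D/\sqrt h$ on $\{v\}\times D$. The block of $\{v\}\times\Xi$ was $\tau(a)I$ and remains so. We thus obtain a model $\rho'$.

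For $v\ne w$, $D\in\Pi_v$ and $D'\in\Pi_w$, the new label in row $i$ and column $j$ of the corresponding block is
$$\frac1h\sum_{\xi\in D\cap D'}H^D_{i\xi}\,H^{D'}_{j\xi}\,\rho^\xi_{vw}.$$
If $D\cap D'$ has one element, with label $u_0$, the block contributes $h^2[u_0/h]=\sigma_h[u_0]$ in place of $[u_0]$.

If it has two elements $\xi,\xi'$, their labels are $\pm u,\pm u'$ or the transposes of these. The columns of a Hadamard matrix are orthogonal, so the two signs in the sum agree for exactly half of the pairs $(i,j)$. The block then contributes $\sigma_h(\frac12[u+u']+\frac12[u-u'])$ in place of $[u]+[u']$. There are $t|V||\Xi|$ blocks of this second kind, so $\mu_{\rho'}=\sigma_h(\kappa+\mu')$.

For the marked sets, fix one $\xi_0\in\Xi$, with $\phi(\xi_0)=\pi$. Choose the $H^D$ so that column $\xi_0$ is all ones whenever $\xi_0\in D$. Let $C'_y$ be the union of the sets $\{v\}\times D$ with $\pi v\in C_y$ and $\xi_0\in D\in\Pi_v$. No edge inside $C_y$ was chosen, so the block between two of these sets has the constant label $\rho_{\pi v,\pi w}/h$. Hence $C'_y$ carries $y$, and the edges inside the marked sets contribute at most $\sigma_h\kappa$. □

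**Proof of Theorem 3.1.** The profile
$$\nu=\sum_{i=1}^d\frac{[b_i]}{\langle b_i,b_i\rangle}$$
has moment $\langle a,a\rangle$. Let $\rho$ be the marked model of Proposition 3.1, and let $\kappa$ be the contribution of the edges inside its marked sets. Only the symbols $[b_i/\lambda_0]$ occur in $\kappa$. After adding enough unmarked copies of $\rho$, we have $\kappa\le\frac12\sigma_{\lambda_0}\nu$.

The profiles $\mu_\rho-\kappa$ and $\sigma_{\lambda_0}\nu-\kappa$ then have the same positive definite moment, and the first is $\kappa$-realizable. By Propositions 3.2 and 3.4, so is the second. Hence some marked model has profile $\sigma_\lambda\nu$, which proves the theorem. □

## 4. From models to association schemes

Let $\rho$ and $\lambda$ be given by Theorem 3.1, and put
$$S_i=\frac{\lambda}{\langle b_i,b_i\rangle}\,\rho(b_i).$$
The $S_i$ are $\{0,\pm1\}$ matrices with zero diagonals and disjoint supports. The diagonal of $S_iS_i^{\mathrm T}$ shows that each row of $S_i$ has $l_i=\lambda^2/\langle b_i,b_i\rangle$ nonzero entries.

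The supports of the $S_i$ need not form a scheme. We repair this by laying copies of the model along the directions of an affine plane.

**Proposition 4.1.** *For every $R>0$ there are positive integers $h$ and $s$ and an association scheme with $2d+3$ classes*
$$A_-,\quad A_*,\quad A_\infty,\quad A_1^\pm,\dots,A_d^\pm$$
*with the following properties. Write $k_i$ for the row sum of $A_i^+$, and*
$$\Psi(x)=I+\frac{x_*}{k_*}A_*+\frac{x_\infty}{k_\infty}A_\infty+\sum_{i\le m}\frac{x_i}{k_i}A_i^+ .$$

(i) *All classes are symmetric, except $A_i^\pm$ when $b_i$ is skew.*

(ii) *If $\Psi(x)\succeq0$, then $x_*\le h-1$ and $I+\sum_{i\le m}(x_i/s)b_i\succeq0$.*

(iii) *Suppose $y\in\mathbb R^m$ satisfies $I+\sum y_ib_i\succeq0$, $e^{\mathrm T}y\ge0$ and $\|y\|_1\le R$. Then $\Psi(x)\succeq0$ for $x_*=h-1$, $x_\infty=0$ and $x_i=sy_i$.*

(iv) *For each $y\in\mathcal Y$ there is a code that uses only $A_*,A_\infty,A_1^+,\dots,A_m^+$ and has $x_i=sy_i$ for all $i\le m$.*

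**Proof.** Let $h_0$ be a Hadamard order divisible by $|V|$ and by the denominator of $\lambda$. For a large integer $j$, put
$$N=2^jh_0,\qquad q=3^{2^j},\qquad h=N(q-1)/2,\qquad s=h\lambda .$$
We take $j$ so large that $N\ge2\lambda R$ and $q>N^3+N$. The number $h$ is a Hadamard order, because
$$h=8h_0\prod_{i=1}^{j-1}2\big(3^{2^i}+1\big).$$
By adding unmarked copies of $\rho$, we may assume $|V|=N$.

Choose distinct elements $z_v\in\mathbb F_q$ whose sums $z_v+z_w$ are distinct for distinct two-element subsets $\{v,w\}$. This can be done greedily, since fewer than $N^3+N$ values are excluded at each stage. The chord through the points $p_v=(z_v,z_v^2)$ and $p_w$ has slope $z_v+z_w$. Thus each pair $\{v,w\}$ has its own direction.

Let $G_i$ be attached to the $g_i=Nl_i/2$ directions of the pairs in the support of $S_i$. Let $G_\infty$ be attached to all remaining directions, which include the vertical one.

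Let $\Theta$ be a set of representatives of $\mathbb F_q^*/\{\pm1\}$. For each $(t,p)\in\Theta\times\mathbb F_q^2$ take a copy of $\rho$, and place its point $v$ at $p+tp_v$. Each point of the plane receives $h$ points, all from different copies; we call these a cell. If two points of the plane are adjacent in $G_i$, then exactly one copy meets both cells, and it joins them by an edge of $S_i$. If they are adjacent in $G_\infty$, no edge joins the cells.

Conjugate the direct sum of the copies by $H/\sqrt h$ on each cell, where $H$ is a Hadamard matrix that may depend on the cell. This gives a model $\rho'$. The matrices
$$T_i=\frac{h\lambda}{\langle b_i,b_i\rangle}\,\rho'(b_i)$$
have entries $0,\pm1$, and their entrywise absolute values are $G_i\otimes J_h$.

We now double the point set. For matrices $E$ and $O$ of order $hq^2$, write
$$[E,O]=\frac12\begin{pmatrix}E+O&E-O\\E-O&E+O\end{pmatrix}.$$
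This matrix is orthogonally similar to $E\oplus O$, by a similarity that does not depend on $E$ or $O$. Define
$$
\begin{aligned}
A_-&=[I,-I], & A_*&=[2I\otimes(J_h-I),\,0],\\
A_\infty&=[2G_\infty\otimes J_h,\,0], & A_i^\pm&=[G_i\otimes J_h,\ \pm T_i].
\end{aligned}
$$
Together with $I=[I,I]$, these are nonzero 0-1 matrices that sum to $J$, and the set is closed under transposition.

Their span consists of all $[E,O]$ with $O\in\rho'(\mathcal A)$ and $E$ in the span of $I$, $I\otimes J_h$, $G_\infty\otimes J_h$ and the $G_i\otimes J_h$. Both of these spaces are algebras. We therefore have an association scheme, and (i) is clear. The row sums are
$$k_*=2(h-1),\qquad k_i=hg_i(q-1)=h^2l_i .$$

Write $\Psi(x)=[E,O]$. Since $T_i/k_i=\rho'(b_i)/s$, we have
$$O=\rho'\Big(I+\sum_{i\le m}(x_i/s)\,b_i\Big).$$
A model is injective, because the diagonal of $\rho'(a^{\mathrm T}a)$ is $\langle a,a\rangle$. It therefore preserves minimal polynomials, and $O\succeq0$ if and only if $I+\sum(x_i/s)b_i\succeq0$. On vectors that sum to zero in every cell, $E$ acts as the scalar $1-x_*/(h-1)$. This proves (ii).

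For (iii), it remains to examine $E$ on vectors that are constant on cells. There it acts as
$$h\Big(I+\lambda\sum_{i\le m}y_i\,\frac{G_i}{g_i(q-1)}\Big).$$
On the constants the eigenvalue is $h(1+\lambda e^{\mathrm T}y)>0$. On their orthogonal complement $G_i$ has norm at most $q-1$, and $g_i\ge N/2$. So the second term in the parentheses has norm at most $2\lambda R/N\le1$ there, and $E\succeq0$.

For (iv), fix one copy of $\rho$, and choose the Hadamard matrices so that the columns belonging to its points are all ones. Let $C$ be the union of the cells that contain the points of $C_y$ in this copy, taken in the first half of the doubled set.

Two points of one cell are related by $A_*$. Two points in the cells of $v\ne w$ are related by $A_i^+$ if $\rho_{vw}=b_i/\lambda$, and by $A_\infty$ if $\rho_{vw}=0$. Since $C_y$ carries $y$, no other case occurs, and $C_y$ has $\lambda y_i|C_y|$ ordered pairs with label $b_i/\lambda$. Hence $C$ has $x_i=h\lambda y_i=sy_i$. □

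The matrices $M_i$ of Theorem 2.1 need not be orthogonal or have trace zero. We correct this by adding redundant constraints.

**Proposition 4.2.** *Let $M_1,\dots,M_m$ be symmetric rational matrices, and let $R>0$. There are diagonal rational matrices $\Delta_i$ such that the matrices $b_i=M_i\oplus\Delta_i$ are nonzero, have trace zero and are pairwise orthogonal, and such that $I+\sum y_i\Delta_i\succeq0$ whenever $\|y\|_1\le R$.*

**Proof.** Let $L$ be a large integer. First append $L$ diagonal positions in which $\Delta_i$ has the entry $-\operatorname{tr}(M_i)/L$. All traces are now zero.

Next take each pair $i<i'$ in turn, and let $\gamma$ be the current value of $\operatorname{tr}(b_ib_{i'})$. Append $L^2$ positions in which $\Delta_i$ and $\Delta_{i'}$ have entries $1/L$ and $-\gamma/(2L)$, and $L^2$ positions with the opposite entries. The other matrices have zeros there. This cancels $\gamma$ and changes no trace and no other mixed product.

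Finally, for each $i$ append two positions with entries $\pm1/L$ in $\Delta_i$ alone. The numbers $\gamma$ stay bounded as $L$ grows, so for large $L$ all appended entries have absolute value at most $1/R$. □

**Proof of Theorems 2.1 and 2.2.** Let $R$ bound $\|y\|_1$ on $P$, and take $b_1,\dots,b_m$ from Proposition 4.2. Then
$$P=\Big\{y\ge0:I+\sum y_ib_i\succeq0\Big\}.$$
Let $\mathcal A$ be the algebra generated by $I$ and the $b_i$. The symmetric and skew parts of $U$ are orthogonal, so the Gram–Schmidt process extends $b_1,\dots,b_m$ to a basis of the kind fixed in Section 3. If the $M_i$ commute, every element of $\mathcal A$ is symmetric.

Apply Proposition 4.1 with $\Omega=\{A_*,A_1^+,\dots,A_m^+\}$. Parts (i)–(iii) give Theorem 2.1, whose last assertion follows from Proposition 2.3. Part (ii) together with Proposition 2.1(i) gives Theorem 2.2(i), and part (iv) gives Theorem 2.2(ii). For a rational polytope, take $\mathcal Y$ to be its set of vertices. □

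## 5. Programs with algebraic solutions

In this section we remove the normal form and the stability assumption. We first consider the standard-form problem
$$
(\mathrm{LP})\qquad \min\ c^{\mathrm T}x\quad\text{s.t.}\quad Ax=b,\quad x\ge0,\qquad x\in\mathbb R^n .
$$

**Theorem 5.1.** *Suppose that the entries of $A$, $b$ and $c$ are totally real algebraic numbers, and that the feasible region is nonempty and bounded. Then there are a symmetric association scheme, a set $\Omega$ of $n+4$ classes, and a positive integer $s$ with the following property. Deleting four coordinates and dividing by $s$ maps the optimal solutions of $\mathrm D(\Omega)$ bijectively onto those of* (LP).

**Proof.** We use the following fact twice. If a linear function $f$ attains its maximum over a polytope on the face $F$, and $g$ is linear, then for large $L$ the maximizers of $Lf+g$ are the maximizers of $g$ on $F$. Below, $L_1,\dots,L_6$ are sufficiently large integers, chosen in that order.

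Add a variable $x_{n+1}\ge0$ and the equation $x_1+\dots+x_{n+1}=L_1$. Add multiples of this equation to the others to make all right-hand sides positive, and divide by them. The system becomes $Bx=e$, where one row of $B$ is positive. The feasible region is the face of the polytope $P_1=\{x\ge0:Bx\le e\}$ on which $e^{\mathrm T}Bx$ is maximal. The optimal solutions are thus the maximizers over $P_1$ of $g^{\mathrm T}x$, where $g=L_2B^{\mathrm T}e-(c,0)$.

Next add a variable $x_0$ with
$$0\le x_0\le L_3+(g-e)^{\mathrm T}x,$$
where the upper bound is positive on $P_1$. Maximizing $x_0+e^{\mathrm T}x$ forces $x_0$ to its upper bound and maximizes $g^{\mathrm T}x$. The problem now asks for the maximum of $e^{\mathrm T}z$ over a polytope
$$P_2=\{z\ge0:B'z\le e\}\subseteq[0,L_4]^{n+2}.$$
The entries of $B'$ lie in a totally real Galois extension $K$ of $\mathbb Q$.

The embeddings of $K$ map it densely into $\mathbb R^{[K:\mathbb Q]}$. So there is $\gamma\in K$ with $0<\gamma<\psi(\gamma)$ for every automorphism $\psi\ne1$ of $K$. Introduce a variable $t\ge0$ and impose, for every automorphism $\psi$,
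$$0\le z\le L_4e,\qquad t\le\psi(\gamma),\qquad \psi(B')z+L_5te\le\big(1+L_5\psi(\gamma)\big)e .$$
After division by their positive right-hand sides, the upper bounds form a stable system.

The maximum of $t$ is $\gamma$. When $t=\gamma$, the constraints with $\psi\neq1$ follow from $0\le z\le L_4e$, so this face is $P_2\times\{\gamma\}$. We maximize $e^{\mathrm T}z+L_6t$, and take $L_6t$ as the last variable. This is a problem with $n+3$ variables to which Theorem 2.1 applies. At an optimum, each added coordinate is determined by $x_1,\dots,x_n$. □

**Corollary 5.1.** *A nonempty polytope is affinely isomorphic to a face of the feasible region of a Delsarte program of a symmetric scheme if and only if it is affinely isomorphic to a polytope defined by inequalities with totally real algebraic coefficients.*

**Proof.** Such a face is itself defined by inequalities of this kind. For the converse, put the polytope in standard form and apply Theorem 5.1 with $c=0$. □

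Theorem 5.1 also shows that Delsarte programs cannot in general be written over any $W_p$. Apply it to the single equation $x=\alpha$, where $\alpha$ is a positive root of $\alpha^3-4\alpha+1$. This cubic is irreducible with discriminant 229, so its splitting field is totally real and nonabelian. The unique optimal solution of the resulting program has the coordinate $s\alpha$. By contrast, every vertex of an LP over $W_p$ has coordinates in a cyclotomic field.

We now drop commutativity and consider the semidefinite program
$$
(\mathrm{SDP})\qquad \zeta=\max\Big\{c^{\mathrm T}y: F(y)=F_0+\sum y_iF_i\succeq0\Big\},
$$
where the $F_i$ are symmetric rational matrices and $c\ne0$ is rational.

**Theorem 5.2.** *Suppose that the feasible region of* (SDP) *is bounded and that $F(y)$ is positive definite for some $y$. Then there are a regular graph $\Gamma$ and rationals $r_0$ and $r_1>0$ such that $\vartheta(\Gamma)=r_0+r_1\zeta$.*

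**Proof.** Move the origin to a rational point $y^0$ at which $F$ is positive definite. Make a rational linear change of variables so that the objective becomes $e^{\mathrm T}y$. By Proposition 2.2, a congruence takes $F\otimes I_4$ to the form $I+\sum y_iM_i$. The optimal value is now $\zeta'=\zeta-c^{\mathrm T}y^0\ge0$.

Let $R$ bound $\|y\|_1$ on the feasible region. Construct the scheme and $\Omega$ as in the proof of Theorem 2.1, with $\mathcal Y$ empty. By Proposition 4.1(ii) and (iii), the program $\mathrm D(\Omega)$ without its sign constraints has value $h+s\zeta'$. Now apply Proposition 2.1(ii). □

Here the values are no longer confined to totally real numbers.

**Corollary 5.2.** *For every real algebraic number $\alpha$ there is a regular graph $\Gamma$ with $\vartheta(\Gamma)=r_0+r_1\alpha$ for some rationals $r_0$ and $r_1>0$. In particular, every number field contained in $\mathbb R$ is generated by a Lovász number.*

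**Proof.** Let $f$ be the minimal polynomial of $\alpha$, with its sign chosen so that $f'(\alpha)<0$. For a large integer $L$, the polynomial $g=f-Lf^2$ is concave and strictly decreasing on an interval $[p,p']$ with rational endpoints $p<\alpha<p'$. Let $2k=\deg g$, and put $y_0=1$.

A vector $(y_1,\dots,y_{2k})$ is the moment vector of a probability measure on $[p,p']$ if and only if
$$(y_{i+j})_{0\le i,j\le k}\succeq0,\qquad \big((p+p')y_{i+j+1}-pp'y_{i+j}-y_{i+j+2}\big)_{0\le i,j<k}\succeq0$$
(see [12, Chapter IV]). Add the linear constraint that the integral of $g$ be nonnegative, and maximize $y_1$.

Jensen's inequality gives $g(y_1)\ge0$, so $y_1\le\alpha$. The point mass at $\alpha$ attains this value. The feasible region is bounded, and the uniform measure on a subinterval of $[p,\alpha)$ makes all the constraints strict. Theorem 5.2 applies. □

## 6. Remarks

Our results separate what follows from the axioms of an association scheme from what follows from a particular group or metric. The analysis of circulants in [1] depends on the Fourier matrix. By Corollary 5.1, the axioms alone put no restriction on the faces of a Delsarte polytope beyond total reality. By Theorem 2.2, the complicated polytopes are not merely an artifact of the relaxation, at least when the data are rational.

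The proof of Theorem 3.1 gives no useful bound on the size of the model, since each use of (M1) can increase the size exponentially or more. For this reason we draw no conclusion about computational complexity. It would be of interest to know whether the scheme can have singly exponential order, with parameters computable in polynomial time.

The schemes of Section 4 are imprimitive, and the auxiliary variable $x_*$ comes from their cells. We do not know whether Theorem 2.1 holds without that variable, or with primitive schemes.

Finally, the codes of Theorem 2.2 use the class $\infty$. For a rational polytope, they attain Delsarte's bound on every linear function of $x_1,\dots,x_m$, but we have not shown that the bound on the cardinality of an $\Omega$-code is attained. Whether that can always be arranged for rational data is left open.

## References

[1] I. Adler and P.A. Beling, "Polynomial algorithms for LP over a subring of the algebraic integers with applications to LP with circulant matrices," *Mathematical Programming* 57 (1992) 121–143.

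[2] I. Adler and P.A. Beling, "Polynomial algorithms for linear programming over the algebraic numbers," *Algorithmica* 12 (1994) 436–457.

[3] C. Bachoc, D.C. Gijswijt, A. Schrijver and F. Vallentin, "Invariant semidefinite programs," arXiv:1007.2905 (2010).

[4] E. Bannai and T. Ito, *Algebraic Combinatorics I: Association Schemes* (Benjamin/Cummings, Menlo Park, CA, 1984).

[5] J.A. De Loera and S. Onn, "All linear and integer programs are slim 3-way transportation programs," *SIAM Journal on Optimization* 17 (2006) 806–821.

[6] P. Delsarte, "An algebraic approach to the association schemes of coding theory," *Philips Research Reports Supplements* 10 (1973).

[7] M. Fickus, D.G. Mixon and J.C. Tremain, "Steiner equiangular tight frames," *Linear Algebra and its Applications* 436 (2012) 1014–1027.

[8] J.M. Goethals and J.J. Seidel, "Strongly regular graphs derived from combinatorial designs," *Canadian Journal of Mathematics* 22 (1970) 597–614.

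[9] A. Herman and R. Maleki, "The search for small association schemes with noncyclotomic eigenvalues," *Ars Mathematica Contemporanea* 23 (2023) #P3.02.

[10] D.G. Higman, "Coherent configurations. Part II: Weights," *Geometriae Dedicata* 5 (1976) 413–424.

[11] P. Jordan and J. von Neumann, "On inner products in linear, metric spaces," *Annals of Mathematics* 36 (1935) 719–723.

[12] S. Karlin and W.J. Studden, *Tchebycheff Systems: With Applications in Analysis and Statistics* (Interscience, New York, 1966).

[13] F. Krakowski, "Eigenwerte und Minimalpolynome symmetrischer Matrizen in kommutativen Körpern," *Commentarii Mathematici Helvetici* 32 (1958) 224–240.

[14] R. Li, "Unique optima of the Delsarte linear program," arXiv:2204.06090 (2022).

[15] Y. Li, J. Tang and C. Fang, "Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations," arXiv:2612.15390 (2026).

[16] L. Lovász, "On the Shannon capacity of a graph," *IEEE Transactions on Information Theory* 25 (1979) 1–7.

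[17] A. Munemasa, "Splitting fields of association schemes," *Journal of Combinatorial Theory, Series A* 57 (1991) 157–161.

[18] M. Otto, "Highly acyclic groups, hypergraph covers, and the guarded fragment," *Journal of the ACM* 59 (2012), Article 5.

[19] R.E.A.C. Paley, "On orthogonal matrices," *Journal of Mathematics and Physics* 12 (1933) 311–320.

[20] A. Salmon, "The rate of the Delsarte bound for binary codes and spheres," arXiv:2610.21263 (2026).

[21] A. Schrijver, "A comparison of the Delsarte and Lovász bounds," *IEEE Transactions on Information Theory* 25 (1979) 425–429.

[22] W.D. Wallis, "Construction of strongly regular graphs using affine designs," *Bulletin of the Australian Mathematical Society* 4 (1971) 41–49.
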